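# The Regularity Constant of a Discretized Nonlinear ODE Is Linear in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Koshizuka and Sato bound the risk of physics-informed regression by two features of the variety of admissible weights: its dimension, and a regularity constant $\beta$ that counts the components of its affine sections. For nonlinear equations, the available estimate of $\beta$ is exponential in the number $d$ of parameters. With that estimate, their bound shows no gain from the physics.

We ask how large $\beta$ really is when a fixed equation is discretized on finer and finer grids. For every nonlinear scalar autonomous polynomial ODE and every consistent explicit Runge–Kutta method, we prove that the bounded part of the variety has $\beta=\Theta(d)$, although its algebraic degree is exponential. For quadratic equations and Euler's method with a small step, the whole variety has $\beta=2d-2$ exactly. It follows that the capacity of these models under arbitrary linear measurements is of order $\log d$.

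## 1 Introduction

Physics-informed learning fits a model to data while requiring it to satisfy a differential equation (Raissi et al., 2019). For a linear model and a polynomial equation, the admissible weights form an affine variety $\mathcal V\subset\mathbb R^d$. Koshizuka and Sato (2025) proposed that generalization is controlled by its dimension $d_{\mathcal V}$. For $n$ observations, their bound is of order

$$\sqrt{\frac{d_{\mathcal V}\log(d_{\mathcal V}d)}{n}}+\sqrt{\frac{\log 2\beta}{n}}. \tag{1}$$

For linear equations, $\beta=1$. For constraints of degree $\rho\ge2$, they use the Petrovskii–Oleinik–Milnor estimate $\beta\le\rho(2\rho-1)^{d+1}$. The second term of (1) is then of order $\sqrt{d/n}$, which is their baseline for regression without physics. Yet in their experiment on a nonlinear Bernoulli equation, doubling $d$ leaves the test error unchanged. Counting complex solutions more carefully cannot close this gap, because that variety has degree $2^{d-1}$. The question is whether its *real* sections are much simpler than its complex ones.

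We show that they are, for every scalar polynomial ODE. On bounded trajectories, $\beta$ lies between $d$ and $Cd$ (Theorem 3.3). The upper bound comes from a result of independent interest: a linear combination of the first $d$ iterates of the numerical step has only $O(d)$ zeros on a compact interval of admissible initial values. In the quadratic case we find $\beta$ exactly, and we show that it becomes exponential when the step is too large (Theorem 3.4). We then derive risk and capacity bounds of the optimal order (Corollary 4.1).

## 2 Related Work

Doumèche et al. (2024) analyze linear physical constraints through the effective dimension of a kernel. Doumèche (2026) proves minimax lower bounds under imperfect constraints, including some nonlinear ones. These works concern function classes in the continuum. The constant $\beta$ comes from the covering bound of Zhang and Kileel (2023), which continues the approach of Yomdin and Comte (2004). For varieties, these authors estimate it from the degrees of the equations, as in Milnor (1964).

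To our knowledge, no subexponential bound on $\beta$ was known for the varieties studied here. Fewnomial theory bounds real zeros by additive complexity (Risler, 1985), but here it gives only $2^{O(d^2)}$. Arnold (1990) and Abarenkova et al. (1999) count the intersections of one iterate with a fixed submanifold. We need a bound that is uniform over all linear combinations of the iterates, and the difficulty is cancellation between them.

Our proof uses several existing ideas. Counting zeros through complex growth is the method of Bernstein classes (Roytwarf and Yomdin, 1997; Novikov and Yakovenko, 2023), which Ilyashenko (2000) applied to Abel equations. Rescaling a near-identity map at a complex singularity of its limiting flow is Lazutkin's method from the theory of separatrix splitting (Gelfreich and Lazutkin, 2001). The corrected time in Lemma C.2 is the first step of backward error analysis (Hairer et al., 2006). The passage from independence to a stability estimate parallels Jia and Micchelli (1991).

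## 3 Analysis of the Regularity Constant

Section 3.1 describes the variety. Section 3.2 states the general result, and Section 3.3 treats quadratic equations.

### 3.1 Problem Setup

Consider $\dot y=q(y)$ on $[0,T]$, where $q$ is a real polynomial of degree $\rho\ge2$, and put $h=T/d$. As in Section 5.3 of Koshizuka and Sato (2025), take the indicators of the grid cells as the basis and impose the difference equation at the grid points. The weights are then the grid values. For Euler's method, the constraints are $w_{j+1}=F(w_j)$ with $F(x)=x+hq(x)$.

Writing $F^j$ for the $j$-th iterate, the variety is the curve

$$\mathcal V=\{\boldsymbol w(x):x\in\mathbb R\},\qquad \boldsymbol w(x)=\big(x,F(x),\dots,F^{d-1}(x)\big).$$

Thus $d_{\mathcal V}=1$. With $\mathbb B_2(R)$ the Euclidean ball, define

$$\mathcal V_R=\mathcal V\cap\mathbb B_2(R),\qquad \mathcal V_{R,B}=\mathcal V_R\cap[-B,B]^d .$$

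These sets coincide when $R\le B$. We also allow $R$ to grow with $d$, since a trajectory of unit size has norm of order $\sqrt d$.

Hyperplane sections of $\mathcal V$ correspond to real zeros of the polynomials

$$P=c_*+\sum_{j=0}^{d-1}c_jF^j. \tag{2}$$

We denote this space of polynomials by $\mathcal W_d$ and write $\|c\|=\max_{0\le j<d}|c_j|$.

### 3.2 Main Theorem

We first specialize the definition of a regular set to curves, and then state which schemes are allowed.

**Definition 3.1 (Regularity constant).** For $\mathcal C\subseteq\mathcal V$, let $\beta(\mathcal C)$ be the least $\beta$ such that $\mathcal C$ has at most $\beta$ path components and almost every affine hyperplane meets $\mathcal C$ in at most $\beta$ points.

Almost every affine subspace of higher codimension misses $\mathcal V$. So $\beta(\mathcal C)$ is the least $\beta$ for which $\mathcal C$ is $(\beta,1)$-regular in the sense used for (1).

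**Assumption 3.2 (Polynomial one-step scheme).** The step is a finite sum $F(x)=x+\sum_{k\ge1}h^kq_k(x)$, where the real polynomials $q_k$ do not depend on $h$ and satisfy

$$q_1=q,\qquad q_2=\mu q'q\ \text{ for some }\mu\in\mathbb R,\qquad \deg q_k\le1+k(\rho-1).$$

Euler's method satisfies this with $\mu=0$. So does every consistent explicit Runge–Kutta method, with its own $\mu$, by induction on the stages.

**Theorem 3.3 (Linear regularity).** *Fix $q$, $T$ and a scheme satisfying Assumption 3.2.*

*(a) Let $J$ be a compact interval of initial values whose exact solutions exist on $[0,T]$. There is a constant $C$ such that, for every $d$, each nonzero $P\in\mathcal W_d$ has at most $Cd$ zeros in $J$.*

*(b) For every $B>0$ there are $C$ and $d_0$ such that, for all $d\ge d_0$ and all $R\in(0,\infty]$,*

$$\beta(\mathcal V_{R,B})\le Cd.$$

*If $\mathcal V_{R,B}$ contains an arc, then also $\beta(\mathcal V_{R,B})\ge d$.*

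*Proof Sketch.* The iterates are bounded on a fixed complex domain containing $J$. By a Jensen-type inequality, it suffices to show that $|P'|\ge e^{-Cd}\|c\|$ somewhere in a fixed compact part of that domain.

We choose a complex initial value whose orbit passes within time $O(h)$ of a blow-up, exactly at the index of a dominant coefficient. After rescaling, the step there converges to a fixed polynomial with a parabolic fixed point. The derivatives of its forward and backward iterates admit no bounded linear relation involving that coefficient (Lemma B.1), so $P'$ cannot be small at the chosen point. The fixed compact set has harmonic measure at least of order $h$ from this point, which gives the factor $e^{-C/h}$. The full proof is in Appendices B and C. ∎

**Why the degree is misleading.** The map $F$ differs substantially from the identity only at amplitudes of order $h^{-1/(\rho-1)}$ or more. Orbits of that size account for the exponential degree, and bounded trajectories never reach it. This alone does not bound $\beta$, because cancellation in (2) can magnify arbitrarily fine features of the curve. The proof shows that the magnification is at most $e^{Cd}$.

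**Implicit Euler.** Reversing the order of the coordinates turns implicit Euler for $q$ into explicit Euler for $-q$. Part (b) therefore holds for that scheme too.

### 3.3 Analysis on Quadratic Equations

In degree two, an elementary argument gives the exact value. No bound on the trajectory or on the horizon is needed.

**Theorem 3.4.** *Let $q$ be quadratic with discriminant $\Delta$, let $F(x)=x+hq(x)$ with any $h>0$, and let $d\ge2$.*

*(a) If $h^2\Delta\le1$, every nonzero $P\in\mathcal W_d$ has at most $2d-2$ distinct real zeros. Moreover,*

$$\beta(\mathcal V)=2d-2,\qquad \beta(\mathcal V_R)\le2d-2\quad\text{for every }R.$$

*(b) If $h^2\Delta\ge9$, then $\beta(\mathcal V)=2^{d-1}$.*

The proof is in Appendix D. The two regimes have the same dimension, the same degree and the same number of equations. No estimate based only on those quantities can distinguish them.

## 4 Consequences for Generalization

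Theorem 3.3 makes the second term of (1) comparable to the first. The zero count also gives a direct risk bound, through the classical tube inequality of Hotelling (1939) and Davies (1977).

Let $\mathcal C$ be the set $\mathcal V_{R,B}$ of Theorem 3.3(b), with $Z=Cd$. Alternatively, let it be the set $\mathcal V_R$ of Theorem 3.4(a), with $R<\infty$ and $Z=2d-2$. We observe

$$\boldsymbol y=\boldsymbol\Phi\boldsymbol w^*+\boldsymbol\varepsilon,\qquad \boldsymbol w^*\in\mathcal C,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n).$$

Let $\hat{\boldsymbol w}$ minimize $\|\boldsymbol y-\boldsymbol\Phi\boldsymbol w\|_2$ over $\mathcal C$.

**Corollary 4.1.** *(a) For every $\boldsymbol\Phi\in\mathbb R^{n\times d}$, with probability at least $1-\delta$,*

$$\frac1n\|\boldsymbol\Phi(\hat{\boldsymbol w}-\boldsymbol w^*)\|_2^2\le\frac{8\sigma^2}{n}\log\frac{Z+1}{\delta}.$$

*(b) Suppose that $\mathcal C$ contains an arc and $n\ge d\ge4$. There is a matrix $\boldsymbol\Phi$ for which every estimator has, for some $\boldsymbol w^*\in\mathcal C$, prediction error at least $\sigma^2\log d/(8n)$ with probability at least $1/4$.*

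*(c) If $\mathcal C$ contains an arc, the class $\{\boldsymbol a\mapsto\langle\boldsymbol a,\boldsymbol w\rangle:\boldsymbol w\in\mathcal C\}$ on $\mathbb R^d$ has pseudo-dimension $(1+o(1))\log_2d$.*

The proof is in Appendix E. Part (a) needs none of the bounded-feature, eigenvalue and stability assumptions behind (1).

Parts (b) and (c) concern general linear measurements of the trajectory. For point evaluations of bounded trajectories on a fixed horizon, Grönwall's inequality makes the model bi-Lipschitz in its initial value, and no logarithm is needed. A general measurement matrix can destroy that property, but it cannot increase the zero count.

## 5 The Bernoulli Benchmark

The nonlinear experiment in Table 1 of Koshizuka and Sato (2025) uses Euler's method for $\dot y=-y+y^2/2$. Here $\Delta=1$, so Theorem 3.4(a) applies.

| $h$ | $d$ | Petrovskii–Oleinik–Milnor bound | Degree of $\mathcal V$ | Exact $\beta(\mathcal V)$ |
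|---|---|---|---|---|
| $1/100$ | $100$ | $3.1\times10^{48}$ | $6.3\times10^{29}$ | $198$ |
| $1/200$ | $200$ | $1.6\times10^{96}$ | $8.0\times10^{59}$ | $398$ |

Halving the step adds about $0.7$ to $\log\beta$. The earlier estimate adds about $110$.

## 6 Conclusion

For nonlinear scalar polynomial ODEs, the regularity constant of the bounded discrete solutions grows linearly under mesh refinement. This is the slowest growth possible for a curve that spans $\mathbb R^d$.

The constant in Theorem 3.3 comes from a compactness argument and is not explicit. We have not determined $\beta$ for quadratic equations with $1<h^2\Delta<9$. The main remaining question is whether $\beta\le d^{O(d_{\mathcal V})}$ for bounded solutions of systems and discretized PDEs. Our one-variable argument does not cover them.

## References

- N. Abarenkova et al. Real Arnold complexity versus real topological entropy for birational transformations. arXiv:chao-dyn/9906010, 1999.
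- V. I. Arnold. Dynamics of complexity of intersections. *Bol. Soc. Brasil. Mat.*, 1990.
- R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 1977.
- N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
- N. Doumèche, F. Bach, G. Biau and C. Boyer. Physics-informed machine learning as a kernel method. *COLT*, 2024.
- V. Gelfreich and V. Lazutkin. Splitting of separatrices: perturbation theory and exponential smallness. *Russian Math. Surveys*, 2001.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.*, 1939.
- Yu. Ilyashenko. Hilbert-type numbers for Abel equations, growth and zeros of holomorphic functions. *Nonlinearity*, 2000.
- R.-Q. Jia and C. A. Micchelli. Using the refinement equations for the construction of pre-wavelets II. In *Curves and Surfaces*, 1991.
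- T. Koshizuka and I. Sato. Understanding generalization in physics informed models through affine variety dimensions. arXiv:2501.18879, 2025.
- J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 1964.
- J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton, 2006.
- R. Nevanlinna. *Analytic Functions*. Springer, 1970.
- D. Novikov and S. Yakovenko. Rolle models in the real and complex world. arXiv:2302.03513, 2023.
- M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.
- J.-J. Risler. Additive complexity and zeros of real polynomials. *SIAM J. Comput.*, 1985.
- N. Roytwarf and Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier*, 1997.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116, 2023.

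## A Mathematical Background

Put $p=\rho-1$ and $\alpha=1/p$. Let $G(z)=z+az^{p+1}+O(z^{p+2})$ be a polynomial of degree $D$, with $a\ne0$. Near $0$, negative iterates of $G$ refer to its local inverse. We use five classical facts.

**(A1) Parabolic points** (Milnor, 2006, §10). Let $z_*\ne0$ be sufficiently small, with $az_*^p$ purely imaginary. Then $z_*$ lies in both an attracting and a repelling petal.

The attracting petal lies in a domain $\mathcal A$, the immediate basin. It satisfies $0\notin\mathcal A$ and $G(\mathcal A)\subseteq\mathcal A$, and $G^j\to0$ locally uniformly on it. It contains a critical point of $G$.

The repelling petal gives an entire function $\Psi$ with

$$\Psi(\zeta+1)=G(\Psi(\zeta)),\qquad \Psi(0)=z_*,\qquad \Psi'(0)\ne0.$$

Near $\zeta=0$, we have $\Psi(\zeta+j)=G^j(\Psi(\zeta))$ for all $j\in\mathbb Z$. On each compact set, $\Psi(\zeta-j)$ tends uniformly to $0$ as $j\to\infty$ and is eventually nonzero.

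**(A2) Böttcher coordinate** (Milnor, 2006, §9). There is a conformal map $\varphi$ from a neighborhood of infinity onto $\{|\xi|>\varrho_0\}$ with $\varphi\circ G=\varphi^D$, where the right side is the $D$-th power.

**(A3) Gross's star theorem** (Nevanlinna, 1970). A holomorphic local inverse of an entire function, defined near $t_0$, continues analytically along almost every ray from $t_0$.

**(A4) Koebe distortion.** If $x$ is univalent on a disc of radius $\varrho$, then $|x''/x'|\le4/\varrho$ at its center.

**(A5) Growth and zeros.** Let $E$ be a compact subset of a bounded domain $U$. A bounded holomorphic function $f$ on $U$ has at most $C(E,U)\log(\sup_U|f|/\max_E|f|)$ zeros in $E$. This is the Poisson–Jensen inequality, combined with a positive lower bound for the Green function on $E\times E$.

We also need the locally uniform convergence of

$$\sum_{j\ge0}|(G^j)'|\ \text{ on }\mathcal A,\qquad \sum_{j\ge0}|\Psi'(\zeta-j)|\ \text{ on }\mathbb C. \tag{3}$$

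To see it, consider a nonzero forward or backward orbit tending to $0$. At each step, $z^{-p}$ changes by $\mp ap+o(1)$. So the $j$-th point satisfies $az^p=\mp(1+o(1))/(pj)$, and the derivative of the $j$-th step is $1-(1+\alpha+o(1))/j$. The terms of (3) are therefore at most $j^{-1-\alpha+o(1)}$, uniformly on compact sets.

## B Independence of Parabolic Iterates

**Lemma B.1.** *Let $z_*$ be as in (A1), and let $(b_j)_{j\in\mathbb Z}$ be bounded. If $\sum_{j\in\mathbb Z}b_j(G^j)'=0$ near $z_*$, then $b_0=0$.*

*Proof.* We compare two orbits that merge at time $1$, which cancels all positive times. We then move the merging point toward infinity, where time $0$ dominates all earlier times.

**Step 1: Two merging orbits.** By (3), the function $A=\sum_{j\ge0}b_{j+1}(G^j)'$ is holomorphic on $\mathcal A$, and $H(\zeta)=\sum_{j\ge1}b_{1-j}\Psi'(\zeta-j)$ is entire. Let $\mathcal O$ be the component of $\Psi^{-1}(\mathcal A)$ that contains $0$. The hypothesis and analytic continuation give

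$$H(\zeta+1)=-A(\Psi(\zeta+1))\,\Psi'(\zeta+1)\qquad(\zeta\in\mathcal O). \tag{4}$$

The open set $\Psi(\mathcal O)$ is dense in $\mathcal A$. Indeed, suppose a disc in $\mathcal A$ meets it, and take a local inverse of $\Psi$ in that disc with values in $\mathcal O$. By (A3), almost every segment of the disc issuing from the base point lifts to $\mathcal O$. So $\Psi(\mathcal O)$ is dense in the disc, and the claim follows because $\mathcal A$ is connected.

Near a critical point of $G$ in $\mathcal A$ there is a conformal map $\iota\ne\mathrm{id}$ that fixes this point and satisfies $G\circ\iota=G$. By density, we can choose distinct points $z$ and $\tilde z=\iota(z)$ in $\Psi(\mathcal O)$. We can also arrange that $t_0=G(z)=G(\tilde z)$ is not one of the countably many critical values of $\Psi$.

This gives two local inverses $\zeta(t)$ and $\tilde\zeta(t)$ of $\Psi$ at $t_0$, with values in $\mathcal O+1$, such that

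$$x_j(t)=\Psi(\zeta(t)-j),\qquad \tilde x_j(t)=\Psi(\tilde\zeta(t)-j)$$

satisfy $x_1(t_0)=z$ and $\tilde x_1(t_0)=\tilde z$. Both $x_j$ and $\tilde x_j$ are inverse branches of $G^j$. By (4), both $H(\zeta(t))\zeta'(t)$ and $H(\tilde\zeta(t))\tilde\zeta'(t)$ equal $-A(t)$. Hence

$$\sum_{j\ge1}b_{1-j}(x_j'-\tilde x_j')=0. \tag{5}$$

By (A3), the two inverses continue along a common ray to infinity. Identity (5) persists along it because $H$ is entire.

**Step 2: The first $k$ terms.** Fix $k\ge2$, to be chosen in terms of $D$. Follow the ray until $x_k$ and $\tilde x_k$ lie in the domain of $\varphi$, and take $\xi=\varphi(x_k)$ as the variable. Identity (5) also holds for derivatives in $\xi$.

We have $\varphi(\tilde x_k)=\omega\xi$ for a constant $\omega$ with $\omega^{D^k}=1$. For $j\le k$,

$$x_j=\varphi^{-1}\big(\xi^{D^{k-j}}\big),\qquad \tilde x_j=\varphi^{-1}\big((\omega\xi)^{D^{k-j}}\big).$$

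Since $x_1\not\equiv\tilde x_1$, we have $\omega^{D^{k-1}}\ne1$. Therefore, as $\xi\to\infty$,

$$|x_1'-\tilde x_1'|\asymp|\xi|^{D^{k-1}-1},\qquad \sum_{j=2}^k|x_j'-\tilde x_j'|=O\big(|\xi|^{D^{k-2}-1}\big). \tag{6}$$

**Step 3: The tail.** Let $E_0$ be the image under $\varphi$ of those points of the critical orbits that lie in its domain, and put $E=E_0\cup\omega^{-1}E_0$. For $j>k$, the branches $x_j$ and $\tilde x_j$ continue univalently to any disc in $\{|\xi|>\varrho_0\}$ that avoids the discrete set $E$.

For large $\varrho$, each critical orbit contributes at most one point of $E_0$ to the annulus $\{\varrho\le|\xi|\le16\varrho\}$. So $E$ has at most $2D$ points there. For each large $i$ we can therefore choose a circle of radius $\varrho_i\in[2^i,2^{i+1}]$, and a radial segment joining it to the next circle, both at distance at least $2^i/C_D$ from $E$. Here $C_D$ depends only on $D$.

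Start at a point $\xi_0\notin E$ reached in Step 2. Join it to the first circle by a path avoiding $E$, and then follow these circles and segments outward. By (A4), each passage from one circle to the next multiplies $|x_j'|$ and $|\tilde x_j'|$ by at most a constant depending only on $D$. Along this path,

$$\sum_{j>k}\big(|x_j'(\xi)|+|\tilde x_j'(\xi)|\big)\le C|\xi|^{\kappa}\sum_{j>k}\big(|x_j'(\xi_0)|+|\tilde x_j'(\xi_0)|\big)=O(|\xi|^\kappa),$$

where $\kappa$ depends on $D$ but not on $k$. The last sum is finite by (3). The same distortion bound gives locally uniform convergence near the path, so (5) persists along it.

Choose $k$ with $D^{k-1}-1>\kappa$. Then (5) and (6) force $b_0=0$. ∎

## C Proof for Theorem 3.3

After rescaling $x$, the leading coefficient of $q$ is $a=\pm1$. This preserves Assumption 3.2. The letter $C$ denotes constants independent of $d$ and $P$.

Let $U_T\subset\mathbb C$ be the open set of initial values whose solutions exist for all real times in $[0,T]$. Real solutions are ordered, so $U_T\cap\mathbb R$ is an interval. For part (a) we may assume that it is nonempty.

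### C.1 A solution in complex time

**Lemma C.1.** *There are $\nu>0$, a finite set $\Sigma\subset\mathbb R$ containing $0$, and a holomorphic solution of $Y'=q(Y)$ on*

$$\mathcal R=\{|\operatorname{Re}s|\le2T+3,\ 0<\operatorname{Im}s\le2\nu\}$$

*with the following properties, where $r=r(s)=\operatorname{dist}(s,\Sigma)$.*

1. *$Y(s)=(-aps)^{-\alpha}(1+o(1))$ as $s\to0$, for a fixed branch of the power.*
2. *$Y$ extends to the disc $\mathbb D_s$ of radius $r/C$ about each $s\in\mathcal R$. On this disc, $|Y|\le Cr^{-\alpha}$, $|Y'|\asymp r^{-1-\alpha}$ and $|Y''/Y'|\le C/r$. A continuous branch of $\arg Y'$ is bounded on $\mathcal R$.*
3. *$\Sigma$ has no point with $0<-as\le T$.*
4. *If $s\in\mathcal R$ and $|\operatorname{Re}s|\le T+2$, then $Y(s)$ lies in the component of $U_T$ that contains $U_T\cap\mathbb R$.*

*Proof.* Near infinity,

$$\tau(x)=\int_\infty^x\frac{d\xi}{q(\xi)}=-\frac{x^{-p}}{ap}\big(1+O(1/x)\big)$$

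is holomorphic. Its inverse is a Puiseux series $X(s)=(-aps)^{-\alpha}(1+O(|s|^\alpha))$, convergent for $0<|s|<\delta_0$.

The positive branch of $X$ is a real solution, with maximal interval of existence $\{0<-as<\ell\}$. If $q$ has a real zero, then $\ell=\infty$. Otherwise every real solution is a time shift of this one, so $\ell>T$.

Continue this solution along the real axis in both directions, passing above each real singular point. A solution whose value at $s_1$ is sufficiently large is a branch of $X(s-s_0)$ with $|s_0-s_1|<\delta_0/2$. Any other solution is holomorphic in a disc of fixed radius about $s_1$. The continuation therefore advances by a fixed amount at each stage. On $[-2T-4,2T+4]$ it meets a finite set $\Sigma$ of singularities, each described by $X$. For small $\nu$, this defines $Y$ on $\mathcal R$, and properties 1 and 3 hold.

A nonconstant solution never reaches a zero of $q$, so $Y'\ne0$. Property 2 then follows from the Puiseux series near $\Sigma$ and from compactness elsewhere.

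The points in property 4 belong to $U_T$ because $s+[0,T]\subset\mathcal R$. They form a connected set. Since $\ell>T$, this set accumulates at a point of $U_T\cap\mathbb R$. ∎

### C.2 Following the numerical orbit

Put $\mathcal R_h=\{|\operatorname{Re}s|\le T+2,\ Mh\le\operatorname{Im}s\le\nu\}$.

**Lemma C.2.** *Let $M$ be sufficiently large, and then let $h$ be sufficiently small. There are holomorphic maps $s_j:\mathcal R_h\to\mathcal R$, for $0\le j<d$, with $s_0(s)=s$ and $F^j(Y(s))=Y(s_j(s))$. They satisfy*

$$|s_{j+1}-s_j-h|\le\frac h2,\qquad |\operatorname{Im}(s_j-s)|\le\frac{Mh}2,\qquad |s_j-s-jh|\le Ch\log\frac1h,\qquad |s_j'-1|\le\frac12. \tag{7}$$

*Moreover, for each fixed $\lambda>1$,*

$$\sum_j\big(h/r(s_j)\big)^\lambda\le CM^{1-\lambda}. \tag{8}$$

*The constants do not depend on $M$.*

*Proof.* Write $L=Y''/Y'$. After shrinking $\mathbb D_s$ by a constant factor, we have $|Y'/Y'(s)-1|\le1/2$ on it, so $Y$ is univalent there.

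Assumption 3.2 gives $|q_k(Y)|\le Cr^{-\alpha-k}$. Hence, when $r\ge Mh/2$,

$$F(Y)=Y+hY'+\mu h^2Y''+O(|Y'|h^3/r^2)\quad\text{on }\mathbb D_s.$$

On the concentric disc of half the radius we can therefore write $F\circ Y=Y\circ\theta$. Taylor's formula and Cauchy's estimate give

$$\theta(s)=s+h+(\mu-\tfrac12)h^2L(s)+O(h^3/r^2),\qquad \theta'(s)=1+O(h^2/r^2).$$

Since $\log Y'(\theta(s))-\log Y'(s)=hL(s)+O(h^2/r^2)$, the corrected time $\chi(s)=s+(\frac12-\mu)h\log Y'(s)$ satisfies

$$\chi(\theta(s))=\chi(s)+h+O(h^3/r^2). \tag{9}$$

Define $s_{j+1}=\theta(s_j)$, and suppose that (7) holds up to $s_j$. Then $\operatorname{Im}s_i\ge Mh/2$ for $i\le j$. This gives $|s_{j+1}-s_j-h|\le Ch/M\le h/2$, and so $s_{j+1}\in\mathcal R$. The real parts increase by at least $h/2$ per step and $\Sigma$ is finite, so (8) holds for the sum over $i\le j$.

Summing (9), and using (8) with $\lambda=2$, we obtain

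$$s_{j+1}-s-(j+1)h=(\tfrac12-\mu)h\big(\log Y'(s)-\log Y'(s_{j+1})\big)+O(h/M).$$

The right side has modulus at most $Ch\log(1/h)$. Its imaginary part has modulus at most $Ch\le Mh/2$, because $\mu$ is real and $\arg Y'$ is bounded. Finally, the chain rule gives $|s_{j+1}'-1|\le e^{C/M}-1\le1/2$. This completes the induction. ∎

Now fix $M$ so large that points of modulus $O(M^{-\alpha})$ are small enough for (A1), applied to the polynomial $G$ in (12) below. Constants may depend on this $M$ from here on. Since $(P\circ Y)'=\sum_jc_jY'(s_j)s_j'$, estimate (8) gives

$$|(P\circ Y)'|\le Ch^{-1-\alpha}\|c\|\quad\text{on }\mathcal R_h. \tag{10}$$

### C.3 Excluding cancellation

The next lemma shows that (10) is attained, up to a constant, near the bottom of the rectangle.

**Lemma C.3.** *There is $\epsilon_0>0$ such that, for all small $h$ and all $P\in\mathcal W_d$,*

$$\max\big\{|(P\circ Y)'(s)|:\ |\operatorname{Re}s|\le T+1,\ 2Mh\le\operatorname{Im}s\le4Mh\big\}\ge\epsilon_0h^{-1-\alpha}\|c\|.$$

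*Proof.* Suppose not. Then along a sequence $h\to0$ there are polynomials with $\|c\|=1$ whose maximum equals $\epsilon_hh^{-1-\alpha}$, where $\epsilon_h\to0$. We pass to subsequences freely, and we put $c_j=0$ outside $0\le j<d$.

**Step 1: A dominant index.** Choose $K=K_h\to\infty$ so slowly that

$$e^{KT}(\epsilon_h+h^{\alpha/2})\to0.$$

In particular, $K\sqrt h\to0$. Let $m$ maximize $|c_j|e^{aKjh}$. Then

$$|c_m|\ge e^{-KT},\qquad |c_{m+j}/c_m|\le e^{-aKjh}. \tag{11}$$

The weight will suppress the contributions of singularities other than $0$. By a diagonal argument, $c_{m+j}/c_m\to b_j$ for each $j\in\mathbb Z$, with $|b_j|\le1$ and $b_0=1$.

**Step 2: Rescaling.** By (7) and the intermediate value theorem, there is a point $s^*$ with $\operatorname{Im}s^*=3Mh$ and $\operatorname{Re}s_m(s^*)=0$. It satisfies $\operatorname{Re}s^*=-mh+o(1)$. We may assume that $s_m(s^*)/h\to\zeta_*\in i[2M,4M]$.

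By the last bound in (7), $s_m$ is univalent on the disc $|s-s^*|<h$, and its image contains the disc of radius $h/2$ about $s_m(s^*)$. We can thus use $\zeta=s_m/h$ as the variable on $|\zeta-\zeta_*|<1/4$. For $0\le m+j<d$, put

$$z_j(\zeta)=h^\alpha Y(s_{m+j}).$$

Then $z_{j+1}=h^\alpha F(h^{-\alpha}z_j)$. The degree bounds in Assumption 3.2 show that, locally uniformly,

$$h^\alpha F(h^{-\alpha}z)\longrightarrow G(z)=z+\sum_{k\ge1}a_kz^{1+kp}, \tag{12}$$

where $a_k$ is the coefficient of $x^{1+kp}$ in $q_k$. In particular, $a_1=a$.

By Lemma C.1, $z_0(\zeta)\to z(\zeta)=(-ap\zeta)^{-\alpha}$. All the $z_j$ have modulus $O(M^{-\alpha})$, so they lie in a disc where $G$ is injective. Hence $z_j\to G^j\circ z$ for each fixed $j$ that stays in range, whether positive or negative. The derivatives converge too. The point $z_*=z(\zeta_*)$ is as in (A1).

By the choice of the sequence and by (11),

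$$\Big|\sum_j\frac{c_{m+j}}{c_m}z_j'(\zeta)\Big|\le2e^{KT}\epsilon_h\to0. \tag{13}$$

**Step 3: Passing to the limit.** Lemmas C.1 and C.2 give

$$|z_j'|\le C\big(h/r(s_{m+j})\big)^{1+\alpha},\qquad \sum_j|z_j'|\le C.$$

Choose $\delta_1>0$ with $\Sigma\cap[-2\delta_1,2\delta_1]=\{0\}$. By (11), the indices with $ajh>\delta_1$ contribute at most $Ce^{-K\delta_1}\to0$ to (13).

For the other indices, $s_{m+j}=jh+o(1)$ and $-T\le ajh\le\delta_1$. By property 3 of Lemma C.1, these points stay at a fixed positive distance from $\Sigma\setminus\{0\}$. The first bound in (7) then gives $r(s_{m+j})\ge h(1+|j|)/C$, and therefore

$$|z_j'|\le C(1+|j|)^{-1-\alpha}.$$

Those with $|j|>h^{-1/2}$ contribute at most $Ce^{KT}h^{\alpha/2}\to0$. For $|j|\le h^{-1/2}$, we eventually have $|c_{m+j}/c_m|\le2$.

Dominated convergence now turns (13) into $\sum_{j\in\mathbb Z}b_j(G^j)'=0$ near $z_*$. Since $b_0=1$, this contradicts Lemma B.1. ∎

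### C.4 Counting zeros

*Proof of Theorem 3.3(a).* The degree of $P$ handles any finite set of values of $d$. So let $d$ be large and $\|c\|>0$. With $C$ as in (10), the function

$$u=\log\frac{|(P\circ Y)'|}{Ch^{-1-\alpha}\|c\|}$$

is subharmonic and nonpositive on $\mathcal R_h$. Let $-\Lambda$ be its maximum on the top edge, and put $\lambda=\pi/(2T+4)$. The harmonic function

$$v(s)=\cos(\lambda\operatorname{Re}s)\,\frac{\sinh(\lambda(\operatorname{Im}s-Mh))}{\sinh(\lambda\nu)}$$

lies in $[0,1]$ on the top edge and vanishes on the other three. The maximum principle gives $u\le-\Lambda v$.

At the point supplied by Lemma C.3, we have $u\ge-C$ and $v\ge h/C$. Hence $\Lambda\le Cd$. The image $\Gamma$ of the top edge under $Y$ is a fixed compact set, and $Y'$ is bounded on that edge. We conclude that

$$\max_\Gamma|P'|\ge e^{-Cd}\|c\|. \tag{14}$$

By property 4 of Lemma C.1, there is a domain $U\Subset U_T$ containing $J\cup\Gamma$. A consistent one-step method converges uniformly on compact subsets of $U_T$. So the iterates $F^j$, for $j<d$, are uniformly bounded on a neighborhood of $\overline U$, and

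$$\sup_U|P'|\le Cd\|c\|.$$

By (14) and (A5), $P'$ has at most $Cd$ zeros in $J\cup\Gamma$. Rolle's theorem gives the claim for $P$. ∎

### C.5 From zeros to regularity

**Lemma C.4.** *If $\deg F\ge2$, then for every nonempty open interval some $P\in\mathcal W_d$ has $d$ simple zeros in that interval.*

*Proof.* The polynomials $1,F^0,\dots,F^{d-1}$ have distinct degrees. Their Wronskian is therefore nonzero at some point of the interval. At that point, no nonzero combination vanishes to order $d+1$. By Rolle's theorem and compactness of the unit sphere of coefficients, none has more than $d$ zeros, counted with multiplicity, in a sufficiently small neighborhood.

Since $\dim\mathcal W_d=d+1$, we can prescribe $d$ distinct zeros in that neighborhood. They must be simple. ∎

*Proof of Theorem 3.3(b).* For large $d$, the coefficient of $x^\rho$ in $F$ is $ah+O(h^2)\ne0$. So $\deg F\ge2$, and every hyperplane corresponds to a nonzero $P$. Simple zeros persist on an open set of hyperplanes, so Lemma C.4 gives the lower bound.

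Let $y(t;x)$ be the exact solution with initial value $x$. Let $J$ be the set of $x$ for which $|y(t;x)|\le B+1$ on $[0,T]$. It is a compact interval, possibly empty. Apply the usual $O(h)$ error estimate up to the first exit from $[-B-1,B+1]$. It shows that, for large $d$, every discrete trajectory in $[-B,B]^d$ starts in $J$. Part (a) then bounds every hyperplane section by $Cd$.

It remains to count the components of $\mathcal V_{R,B}$ itself. For small $h$, the map $F$ is increasing on $[-B,B]$. The condition $\boldsymbol w(x)\in[-B,B]^d$ therefore defines a subinterval of $J$. On a complex neighborhood of $J$,

$$h\sum_{j<d}F^j(x)^2\longrightarrow N(x)=\int_0^Ty(t;x)^2\,dt$$

uniformly. The identity $q(x)\,\partial_xy=\dot y$ gives $q(x)N'(x)=y(T;x)^2-x^2$.

If $N'$ vanished identically, the increasing analytic map $y(T;\cdot)$ would be the identity. That is impossible, because nonconstant real solutions are strictly monotone. By Hurwitz's theorem, $\|\boldsymbol w(x)\|_2^2$ therefore has a bounded number of critical points in $J$. The number of components is thus bounded independently of $d$ and $R$. ∎

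## D Proof for Theorem 3.4

Write $q(x)=a_2x^2+a_1x+a_0$. The substitution $u=ha_2x+(1+ha_1)/2$ conjugates $F$ to

$$u\mapsto u^2+\gamma,\qquad \gamma=\frac{1-h^2\Delta}{4}.$$

It identifies the corresponding spaces $\mathcal W_d$, so we work with this normal form. The map is held fixed as $d$ varies.

**(a)** Here $\gamma\ge0$. We claim that, for every nonconstant $P\in\mathcal W_d$, the coefficients of positive degree have at most $d-1$ sign changes. This is clear for $d=1$. For $d\ge2$, write

$$P(u)=c_0u+P_1(u^2+\gamma),\qquad P_1\in\mathcal W_{d-1}.$$

If $P_1$ is constant, then $P$ is affine, and both the claim and the zero bound are trivial. So suppose that $P_1$ is nonconstant.

Budan's theorem says that shifting the variable by $\gamma\ge0$ does not increase the number of sign changes in the coefficients. Apply it to $P_1'$ and use the induction hypothesis. The coefficients of $P$ of degree at least two then have at most $d-2$ sign changes. The term $c_0u$ adds at most one, which proves the claim.

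By Descartes' rule, the even polynomial $P''$ has at most $d-2$ positive zeros. It therefore changes sign at most $2d-4$ times on $\mathbb R$. It follows that $P'$ changes sign at most $2d-3$ times. So $P$ has at most $2d-2$ intervals of monotonicity, and at most $2d-2$ distinct zeros.

For equality, Lemma C.4 gives $P_1\in\mathcal W_{d-1}$ with $d-1$ simple zeros in $(\gamma,\infty)$. Then $P_1(u^2+\gamma)$ has $2d-2$ simple real zeros. Since $\mathcal V$ is connected, $\beta(\mathcal V)=2d-2$.

By the recurrence, each $w_j^2$ is an affine function of $w_j$ and $w_{j+1}$. Hence $\|\boldsymbol w(x)\|_2^2\in\mathcal W_{d+1}$. This polynomial has at most $2d$ intervals of monotonicity, and so at most $d$ local minima. Every $\mathcal V_R$ therefore has at most $d\le2d-2$ components.

**(b)** Here $\gamma\le-2$. The positive fixed point $u_+$ satisfies $u_+\ge2$ and $-\gamma=u_+^2-u_+\ge u_+$. Each $t\in(-u_+,u_+)$ thus has two distinct preimages $\pm\sqrt{t-\gamma}$ in the same interval. Consequently $F^{d-1}-t$ has $2^{d-1}$ simple real zeros. The degree gives the matching upper bound. ∎

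## E Proof for Corollary 4.1

In both cases, $\mathcal C\subseteq\boldsymbol w(J)$ for a compact interval $J$ on which every nonzero $P\in\mathcal W_d$ has at most $Z$ zeros.

**(a)** Put $\boldsymbol v(x)=\boldsymbol\Phi(\boldsymbol w(x)-\boldsymbol w^*)$. If $\boldsymbol v\equiv0$, there is nothing to prove. Otherwise $\boldsymbol v$ vanishes at no more than $Z$ points of $J$. So $\boldsymbol u=\boldsymbol v/\|\boldsymbol v\|_2$ consists of at most $Z+1$ smooth arcs on the unit sphere.

For almost every $\boldsymbol g$, the function $\langle\boldsymbol g,\boldsymbol v\rangle$ is a nonzero element of $\mathcal W_d$. By the spherical Crofton formula, the arcs have total length at most $\pi Z$.

For a standard Gaussian $\boldsymbol g$, an arc of length $\ell$ and $t\ge0$, the Hotelling–Davies inequality gives

$$\Pr\big(\sup\langle\boldsymbol g,\boldsymbol u\rangle>t\big)\le\Big(\frac12+\frac{\ell}{2\pi}\Big)e^{-t^2/2}.$$

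Summing over the arcs bounds the probability by $(Z+1)e^{-t^2/2}$. The definition of least squares gives

$$\|\boldsymbol\Phi(\hat{\boldsymbol w}-\boldsymbol w^*)\|_2^2\le2\langle\boldsymbol\varepsilon,\boldsymbol\Phi(\hat{\boldsymbol w}-\boldsymbol w^*)\rangle.$$

Take $\boldsymbol g=\boldsymbol\varepsilon/\sigma$ and $t^2=2\log((Z+1)/\delta)$. With probability at least $1-\delta$, we obtain $\|\boldsymbol\Phi(\hat{\boldsymbol w}-\boldsymbol w^*)\|_2\le2\sigma t$, which is the claim.

**(b)** The iterates are linearly independent, so any arc contains linearly independent points $\boldsymbol w_1,\dots,\boldsymbol w_d$. Define $\boldsymbol\Phi$ by $\boldsymbol\Phi\boldsymbol w_i=\frac\sigma2\sqrt{\log d}\,\boldsymbol e_i$.

The pairwise Kullback–Leibler divergences equal $\frac14\log d$. By Fano's inequality, any rule for identifying $i$ has maximal error probability at least

$$1-\frac{\frac14\log d+\log2}{\log d}\ge\frac14.$$

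Apply this to the rule that selects the mean nearest to the estimated prediction. When this rule errs, the squared distance to the true mean is at least a quarter of the squared pairwise distance, namely $\sigma^2\log d/8$. Dividing by $n$ gives the claim.

**(c)** The zeros of $m$ elements of $\mathcal W_d$ divide $J$ into at most $2mZ+1$ points and intervals on which all their signs are constant. Shattering $m$ inputs therefore requires $2^m\le2mZ+1$. This gives $m\le\log_2d+\log_2\log_2d+O(1)$.

Conversely, an arc contains $d+1$ affinely independent points, and affine functions can take arbitrary values on them. Take $m=\lfloor\log_2(d+1)\rfloor$ and label $2^m$ of these points by all the vectors in $\{-1,1\}^m$. Interpolating each coordinate of the labels by an affine function gives $m$ shattered inputs with their thresholds. ∎
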